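\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\cx}{\leq_{cx}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Chromatic Numbers are Sub-Poisson: Fluctuations of Dissimilar Decompositions of Random Datasets with Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum size of a strongly dissimilar decomposition of a random dataset is the chromatic number of a random graph. We ask how much this size can fluctuate when only its mean~$\mu$ is known. For independent data points and links, we prove that it is dominated in the convex order by the Poisson distribution with mean~$\mu$. This holds for every similarity function, every number of anomalies and every undersampling size. In particular, the variance is at most~$\mu$ and both Chernoff bounds hold, with constants that cannot be improved. The result applies to the chromatic number of every random graph with independent edges. If instead each main data point generates up to~$b-1$ anomalies, we show that the worst fluctuations have order~$\mu^{b/(b+1)}$, up to a logarithmic factor, and that the critical value of~$b$ for the law of large numbers has order~$\log\mu$.

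\medskip\noindent\textbf{Key words:} Random Datasets; Anomalies; Dissimilar Decompositions; Chromatic Number; Convex Order; Concentration.

\medskip\noindent\textbf{AMS Subject Classification:} Primary: 60E15, 05C80; Secondary: 05C15, 60C05.
\end{abstract}

\section{Introduction}\label{intro}

A training set is usually passed to a learning algorithm in batches, and one would like no batch to contain two redundant data points. Ganesan~\cite{gan1,gan2} has studied how few batches suffice when the dataset is random. In~\cite{gan2} the data points are independent, some of them are anomalies representing AI generated content, and two points must be separated if they are both similar and joined by a random link. The minimum number~$\tau_{SD}$ of batches is the chromatic number of the resulting graph, and~\cite{gan2} estimates its size when the anomalies are few and when they are many.

We ask how much~$\tau_{SD}$ can vary from one dataset to the next, given its mean~$\mu$ and nothing else. We also ask what changes if the anomalies are actually generated from the main data points, as in the motivation of~\cite{gan2}, instead of being drawn independently of them.

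For a dataset of~$n$ points, the vertex exposure martingale of Shamir and Spencer~\cite{ss} bounds the fluctuations by~$O(\sqrt n)$. Much more is known for the homogeneous random graph~$G(n,p)$; see~\cite{hr,sw} and the references there. For a random subgraph of a fixed graph~$G$, exposing one colour class of~$G$ at a time gives the bound~$O(\sqrt{\chi(G)})$; see~\cite{shinkar} and the exercises in Chapter~7 of~\cite{alon}. These general bounds say nothing about~$\tau_{SD}/\mu$ once~$n$ and~$\chi(G)$ exceed~$\mu^2$.

Tail bounds of Poisson type that depend only on the mean are known for the self-bounding functions of Boucheron, Lugosi and Massart~\cite{blm}, such as the clique number. For these, the decreases caused by deleting single vertices add up to at most the value of the function. A long odd cycle shows that the chromatic number does not have this property. It is monotone, subadditive and Lipschitz, but these properties do not imply concentration around the mean~\cite{vondrak}.

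The closest earlier statement that we know is Lemma~3.3 of Shinkar~\cite{shinkar}. It asserts that the random subgraph~$G_{1/2}$ satisfies
\begin{equation}\label{shink}
\PP\left(\chi(G_{1/2})<(1-\varepsilon)\mu\right)\leq e^{-\Omega(\varepsilon^2\mu)},\qquad \mu=\E\chi(G_{1/2}),
\end{equation}
and a consequence of it is used in Theorem~1.2 of Bukh, Krivelevich and Narayanan~\cite{bkn}. The argument in~\cite{shinkar} has a gap. It takes the increments of the colour class martingale to lie in~$\{0,1\}$, whereas they have mean zero. A bound on their absolute values is not enough, as a simple random walk with~$k$ steps started at~$\sqrt k$ shows.

In this paper we prove that~$\tau_{SD}$ is dominated in the convex order by a Poisson variable with the same mean, and that this remains true after random undersampling. We obtain the sharp variance bound and the sharp exponents for both tails, and~(\ref{shink}) follows as a special case. As far as we know, even the convergence of~$\tau_{SD}/\mu$ to~$1$ as~$\mu\to\infty$ had not been proved in this generality. We then show that generated anomalies behave differently: one anomaly per main data point can raise the exponent of the fluctuations from~$1/2$ to~$2/3$.

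Our proof of the Poisson bound begins with a second, independent dataset, as in the symmetrization argument of Vapnik and Chervonenkis~\cite{vc}. We colour the union of the two datasets and reduce the randomness to one fair coin per colour. The tool for this reduction is the split operator that Khot, Minzer and Safra~\cite{kms} introduced for monotonicity testing. We show that it preserves a one-sided Lipschitz condition, and that it makes the sum of the values at complementary sets less variable. The outcome is an inequality that can be iterated, and the iteration converges by the law of thin numbers~\cite{hjk}.

Section~\ref{sec_main} states the two main results. The Poisson bound is proved in Section~\ref{sec_one}. Sections~\ref{sec_two_a} and~\ref{sec_two_b} prove the upper and lower bounds for generated anomalies. Table~\ref{tab} lists the recurring symbols.

\begin{table}[h!]
\centering
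\caption{Notation.}\label{tab}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$n,\ t$ & sizes of the dataset and of the undersample\\
$\Gamma$ & graph of the pairs that are similar and linked\\
$\tau_{SD},\ \tau_{SD}(t)$ & minimum decomposition sizes of the dataset and of the undersample\\
$\cx$ & convex order\\
$b$ & maximum size of a family (a main point and its anomalies)\\
$[k]$ & the set $\{1,\ldots,k\}$
\end{tabular}
\end{table}

\section{Main Results}\label{sec_main}

Let~$\Omega$ be a countable set with a symmetric similarity function~$\rho$ and a threshold~$\lambda$. Elements~$a,a'$ are \emph{similar} if~$\rho(a,a')>\lambda$. Every symmetric reflexive relation arises in this way, and only the relation matters below.

The \emph{dataset} consists of independent random elements~$A_1,\ldots,A_n$ of~$\Omega$ with arbitrary distributions. This includes the model of~\cite{gan2}, in which the main data points share one distribution and the anomalies have others. Each pair of indices~$u\neq v$ is \emph{linked} with probability~$p(u,v)\in[0,1]$, independently of the other pairs and of the data.

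As in Section~3 of~\cite{gan2}, let~$\Gamma$ be the graph on~$[n]$ in which~$u$ and~$v$ are adjacent if they are linked and~$A_u,A_v$ are similar. A set of indices is \emph{strongly dissimilar} (SD) if it spans no edge of~$\Gamma$. The minimum size of a partition of~$[n]$ into SD sets is~$\tau_{SD}=\chi(\Gamma)$. For~$1\leq t\leq n$, let~$I$ be a uniformly random~$t$-element subset of~$[n]$, independent of~$\Gamma$, and put
\[
\tau_{SD}(t):=\chi(\Gamma[I]).
\]
This is the minimum decomposition size of the \emph{randomly undersampled} dataset, and~$\tau_{SD}(n)=\tau_{SD}$.

\begin{definition}
For integrable random variables~$\xi$ and~$\eta$, we write~$\xi\cx\eta$ if~$\E\Phi(\xi)\leq\E\Phi(\eta)$ for every convex function~$\Phi:\mathbb{R}\to\mathbb{R}$.
\end{definition}

Let~$\Poi(\mu)$ denote a Poisson variable with mean~$\mu$. All logarithms are to base~$e$.

\begin{theorem}\label{thm_one}
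For every dataset as above and every~$1\leq t\leq n$,
\begin{equation}\label{main}
\tau_{SD}(t)\cx\Poi(\mu),\qquad\text{where }\mu:=\E\tau_{SD}(t).
\end{equation}
\end{theorem}

Independent anomalies may therefore move the mean of~$\tau_{SD}$ a long way, but they never widen its distribution beyond that of a Poisson variable. This holds in particular throughout the transition between the two regimes considered in~\cite{gan2}.

\medskip
\noindent\underline{\emph{Remark 1}}: If all data points are similar, then~$\Gamma$ is an arbitrary random graph with independent edges. Thus~$\chi(G_p)\cx\Poi(\E\chi(G_p))$ for every finite graph~$G$ and every~$p$, where~$G_p$ keeps each edge with probability~$p$. We do not claim an improvement of the special bounds known for~$G(n,p)$.

\noindent\underline{\emph{Remark 2}}: The SD condition can be replaced by any rule that accepts or rejects a batch using only the data and links inside it, provided that singletons and subsets of accepted batches are accepted. For example, one may also cap the batch size, or consider bin packing with independent item sizes. The one change needed in the proof is noted after Lemma~\ref{lem_half}.

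\medskip
The following categorical example shows that the Poisson distribution is the right comparison. Let all pairs be linked and let two elements be similar only if they are equal. Fix~$m>0$. Each data point takes one special value with probability~$m/n$, and is otherwise uniform on~$n^4$ other values. With probability~$1-O(n^{-2})$ none of the other values is repeated. As~$n\to\infty$, the distribution and the mean of~$\tau_{SD}$ therefore converge to those of~$\max(1,\Poi(m))$, which differs from~$\Poi(m)$ with probability~$e^{-m}$. Taking~$m$ large shows that the variance bound and the two exponents in the next corollary cannot be improved by any constant factor.

\begin{corollary}\label{cor_one}
Let~$\tau=\tau_{SD}(t)$,~$\mu=\E\tau$ and~$\ell(a):=a\log(a/\mu)-a+\mu$. Then~$\var(\tau)\leq\mu$ and
\begin{equation}\label{tails}
\PP(\tau\geq a)\leq e^{-\ell(a)}\ \text{ for } a\geq\mu,\qquad
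\PP(\tau\leq a)\leq e^{-\ell(a)}\ \text{ for } 0<a\leq\mu.
\end{equation}
Moreover, the undersampled dataset is SD with probability at most~$(2+\mu)e^{-\mu}$.
\end{corollary}

Since~$\ell((1-\varepsilon)\mu)\geq\varepsilon^2\mu/2$, the second bound in~(\ref{tails}) proves~(\ref{shink}).

\subsection*{\em Generated Anomalies}

Suppose now that the dataset is the union of~$N$ independent \emph{families}. A family consists of a main data point and a random list of at most~$b-1$ anomalies generated from it. The joint distribution inside a family is arbitrary and may differ between families. Points are indexed by their family and their position in it. The links,~$\Gamma$ and~$\tau_{SD}$ are defined as before, so the case~$b=1$ is covered by Theorem~\ref{thm_one}.

One might expect the variance bound to become~$b\,\E\tau_{SD}$. A factor~$b$ is the price of comparable dependence in the Chernoff bound for sums~\cite{glss}. The Efron--Stein inequality also gives this variance bound when similarity is an equivalence relation and all pairs are linked. In general, however, it is the exponent that changes.

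\begin{theorem}\label{thm_two}
There is an absolute constant~$\mu_0$ such that the following holds for all~$\mu\geq\mu_0$ and all integers~$2\leq b\leq\frac12\log\mu$.

\noindent$(a)$ Every dataset with families of size at most~$b$ and with~$\E\tau_{SD}\leq\mu$ satisfies
\begin{equation}\label{fam_up}
\var(\tau_{SD})\leq24\,\mu^{2b/(b+1)}.
\end{equation}
$(b)$ There is such a dataset, with~$\E\tau_{SD}\geq\mu/3$, and a number~$a$ for which
\begin{equation}\label{fam_low}
\PP(\tau_{SD}\geq a)\geq\frac13\quad\text{and}\quad
\PP\left(\tau_{SD}\leq a-\frac{\mu^{b/(b+1)}}{30(\log\mu)^{1/(b+1)}}\right)\geq\frac13.
\end{equation}
In this dataset the main points are i.i.d., the anomalies are deterministic functions of their main points, and all pairs are linked.
\end{theorem}

The resulting bounds on the standard deviation differ by a factor of order~$(\log\mu)^{1/(b+1)}$. This gap affects neither the exponent~$b/(b+1)$ nor the following criticality result.

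\begin{corollary}\label{cor_two}
Consider sequences of datasets with~$\E\tau_{SD}\to\infty$. If~$b=o(\log\E\tau_{SD})$, then~$\tau_{SD}/\E\tau_{SD}\to1$ in probability. For every constant~$\gamma>0$, there is a sequence with~$b\leq\gamma\log\E\tau_{SD}$ for which this convergence fails.
\end{corollary}

\section{Proof of Theorem~\ref{thm_one} and Corollary~\ref{cor_one}}\label{sec_one}

The proof rests on three lemmas. Lemmas~\ref{lem_split} and~\ref{lem_coins} concern functions of a random set. Lemma~\ref{lem_half} applies them to two independent datasets, and the theorem follows by iterating its conclusion.

We use these elementary properties of the convex order. It is transitive, and it is preserved by taking mixtures and by adding an independent variable to both sides. By Jensen's inequality,~$\xi\cx\xi+\eta$ whenever~$\E(\eta\mid\xi)=0$.

Let~$W$ be a set of~$2t$ elements, divided into pairs~$\{w_j,w_j'\}$,~$j\in[t]$. Let~$C_1,\ldots,C_k$ be a second partition of~$W$, unrelated to the pairs. For~$0\leq j\leq t$, let~$\mathcal D_j$ be the collection of subsets of~$W$ that contain exactly one element of the~$l^{th}$ pair for every~$l>j$. The members of~$\mathcal D_0$ are called \emph{transversals}, and~$\mathcal D_t=2^W$. Each~$\mathcal D_j$ is closed under taking the complement~$X^c=W\setminus X$. We call a function~$F:\mathcal D_j\to\mathbb R$ \emph{tame} if, for all~$X,Y\in\mathcal D_j$,
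\begin{equation}\label{tame}
F(Y)\leq F(X)+1\quad\text{whenever } Y\setminus X\subseteq C_i\text{ for some } i.
\end{equation}

The intersections of a random transversal with~$C_1,\ldots,C_k$ are dependent, because adding an element of one part removes an element of another. Our first lemma removes this dependence without changing the distribution of the function.

\begin{lemma}\label{lem_split}
Let~$f:\mathcal D_0\to\mathbb R$ be tame. There is a tame function~$F:2^W\to\mathbb R$ such that, if~$X$ is uniform on~$\mathcal D_0$ and~$Y$ is uniform on~$2^W$, then~$F(Y)$ has the same distribution as~$f(X)$ and
\begin{equation}\label{anti}
F(Y)+F(Y^c)\cx f(X)+f(X^c).
\end{equation}
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{lem_split}}: We extend~$f$ one pair at a time and write~$F$ for each extension. Suppose that~$F$ is tame on~$\mathcal D_{j-1}$, and let~$P=\{w_j,w_j'\}$. Every~$X\in\mathcal D_j$ has two \emph{versions} in~$\mathcal D_{j-1}$, namely~$(X\setminus P)\cup\{w_j\}$ and~$(X\setminus P)\cup\{w_j'\}$. If~$P\subseteq X$, define~$F(X)$ to be the larger of the values of~$F$ on these versions. If~$P\cap X=\emptyset$, define it to be the smaller. Up to notation, this is the split operator of~\cite{kms}.

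To prove that the extension is tame, let~$X,Y\in\mathcal D_j$. It suffices to find versions~$X'$ of~$X$ and~$Y'$ of~$Y$ with
\begin{equation}\label{versions}
F(X')\leq F(X),\qquad F(Y)\leq F(Y'),\qquad Y'\setminus X'\subseteq Y\setminus X.
\end{equation}
Start with versions satisfying~$F(X')=F(X)$ and~$F(Y')=F(Y)$, taking the set itself whenever it belongs to~$\mathcal D_{j-1}$. There are three cases.
\begin{itemize}
\item If~$P\subseteq X$, both versions of~$X$ satisfy the first inequality. Replace~$X'$ by the one that agrees with~$Y'$ on~$P$.
\item If~$P\not\subseteq X$ and~$P\cap Y=\emptyset$, both versions of~$Y$ satisfy the second inequality. Replace~$Y'$ by the one that agrees with~$X'$ on~$P$.
\item Otherwise~$X\subseteq X'$ and~$Y'\subseteq Y$, and no change is needed.
\end{itemize}
In each case~(\ref{versions}) holds.

To compare the distributions, condition on the part~$R$ of the random set that lies outside~$P$. This part has the same distribution under the uniform measures on~$\mathcal D_{j-1}$ and on~$\mathcal D_j$. Let~$(\alpha_1,\beta_1)$ and~$(\alpha_2,\beta_2)$ be the values of~$(F(X),F(X^c))$ at the two old sets~$X=R\cup\{w_j\}$ and~$X=R\cup\{w_j'\}$. At the two new sets~$R\cup P$ and~$R$, the values are
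\[
\big(\max(\alpha_1,\alpha_2),\min(\beta_1,\beta_2)\big)\quad\text{and}\quad\big(\min(\alpha_1,\alpha_2),\max(\beta_1,\beta_2)\big).
\]
The first coordinates are again~$\alpha_1$ and~$\alpha_2$, so the distribution of~$F$ is unchanged. The two new values of~$F(X)+F(X^c)$ have the same total as the two old ones. They are no farther apart, since
\[
\big|\,|\alpha_1-\alpha_2|-|\beta_1-\beta_2|\,\big|\leq|(\alpha_1+\beta_1)-(\alpha_2+\beta_2)|.
\]
Hence the extension does not increase~$F(X)+F(X^c)$ in the convex order. The lemma follows after~$t$ steps.\qed

The second lemma replaces the~$2t$ coins that define~$Y$ by one coin for each part~$C_i$. Let~$B_k$ denote a sum of~$k$ independent uniform~$\{-\frac12,\frac12\}$-valued variables, independent of everything else.

\begin{lemma}\label{lem_coins}
If~$F:2^W\to\mathbb R$ is tame and~$Y$ is uniform on~$2^W$, then
\begin{equation}\label{coins}
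F(Y)\cx\frac{F(Y)+F(Y^c)}{2}+B_k.
\end{equation}
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{lem_coins}}: Let~$\varphi$ be a function of~$k$ independent fair bits that changes by at most~$1$ when one bit changes. Its average~$\bar\varphi$ over the last bit has the same property. Given the other bits,~$\varphi-\bar\varphi$ is uniform on~$\{-d,d\}$ for some~$0\leq d\leq\frac12$, so~$\varphi\cx\bar\varphi+B_1$. By induction,
\begin{equation}\label{cube}
\varphi\cx\E\varphi+B_k.
\end{equation}

For~$T\subseteq[k]$, let~$Y_T$ be the symmetric difference of~$Y$ and~$\bigcup_{i\in T}C_i$. Take~$T$ uniform and independent of~$Y$. Changing the membership of~$i$ in~$T$ changes~$Y_T$ only inside~$C_i$. By~(\ref{tame}), applied in both directions, it changes~$F(Y_T)$ by at most~$1$. So~(\ref{cube}), applied for fixed~$Y$, gives
\[
F(Y_T)\cx\E(F(Y_T)\mid Y)+B_k.
\]
Since~$(Y_T)^c=Y_{[k]\setminus T}$, we also have
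\[
\E(F(Y_T)\mid Y)=\E\left(\frac{F(Y_T)+F((Y_T)^c)}2\ \Big|\ Y\right)\cx\frac{F(Y_T)+F((Y_T)^c)}2.
\]
As~$Y_T$ is uniform on~$2^W$, these two relations prove~(\ref{coins}).\qed

We now return to datasets. For a random nonnegative integer~$\xi$, let~$\Bin(\xi,\frac12)$ be the number of heads in~$\xi$ further fair coin tosses.

\begin{lemma}\label{lem_half}
If~$\tau$ and~$\tau'$ are independent copies of~$\tau_{SD}(t)$, then
\begin{equation}\label{half}
\tau\cx\Bin\left(\tau+\tau',\tfrac12\right).
\end{equation}
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{lem_half}}: Let~$I$ and~$I'$ be independent uniform~$t$-element subsets of~$[n]$. Pair each index of~$I\cap I'$ with itself, and match~$I\setminus I'$ to~$I'\setminus I$ uniformly at random. Let~$\mathcal M$ be the resulting collection of~$t$ unordered pairs. Suppose that~$d$ pairs of~$\mathcal M$ consist of distinct indices. Each of the~$2^d$ ways of dividing these pairs between~$I$ and~$I'$ occurs together with~$\mathcal M$ with the same probability~$\binom nt^{-2}/d!$. Given~$\mathcal M$, the division is therefore uniform.

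From~$\mathcal M$ we construct a graph~$G$ on a set~$W$ of~$2t$ vertices. Each pair of~$\mathcal M$ gives a pair of vertices carrying its two, possibly equal, indices. Every vertex receives an independent data point with the distribution belonging to its index. Two vertices from different pairs carry distinct indices~$u,v$, and we link them independently with probability~$p(u,v)$. The edges of~$G$ join the vertices that are linked and have similar data points.

Given~$\mathcal M$ and~$G$, let~$X$ be a uniform transversal, and put~$f(X):=\chi(G[X])$. By the first paragraph, the index sets of~$X$ and~$X^c$ are jointly distributed as~$(I,I')$. Given~$\mathcal M$ and~$X$, the graphs~$G[X]$ and~$G[X^c]$ depend on disjoint collections of independent variables. Each is distributed as the restriction of~$\Gamma$ to its index set. Consequently
\begin{equation}\label{copies}
(f(X),f(X^c))\text{ has the same distribution as }(\tau,\tau').
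\end{equation}

Now condition on~$\mathcal M$ and~$G$. Let~$k=\chi(G)$ and let~$C_1,\ldots,C_k$ be the classes of an optimal colouring. The function~$f$ is tame: if~$Y\setminus X\subseteq C_i$, we can colour~$Y\cap X$ as in~$G[X]$ and use one new colour on~$Y\setminus X$. Lemmas~\ref{lem_split} and~\ref{lem_coins} thus give
\[
f(X)\cx\frac\xi2+B_k,\qquad\text{where }\xi:=f(X)+f(X^c).
\]
Colouring~$X$ and~$X^c$ with disjoint sets of colours shows that~$\xi\geq k$ for every~$X$. We may therefore add~$\xi-k$ further independent uniform~$\{-\frac12,\frac12\}$-valued variables to~$\xi/2+B_k$. This produces~$\Bin(\xi,\frac12)$, so~$f(X)\cx\Bin(\xi,\frac12)$. Averaging over~$\mathcal M$ and~$G$ and using~(\ref{copies}) proves~(\ref{half}).\qed

For Remark~2, replace the independent sets of~$G$ by the accepted subsets of~$W$ that contain at most one vertex of each pair. The rest of the argument is the same.

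\medskip
\noindent\emph{Proof of Theorem~\ref{thm_one}}: Let~$\xi_0=\tau_{SD}(t)$ and~$\xi_{r+1}=\Bin(\xi_r+\xi_r',\frac12)$, where~$\xi_r'$ is an independent copy of~$\xi_r$. Every~$\xi_r$ is bounded and has mean~$\mu$.

This operation preserves the convex order. Indeed, for convex~$\Phi$, the sequence~$\Psi(j):=\E\Phi(\Bin(j,\frac12))$ satisfies
\[
\Psi(j+2)-2\Psi(j+1)+\Psi(j)=\tfrac14\E\big(\Phi(\eta+2)-2\Phi(\eta+1)+\Phi(\eta)\big)\geq0,
\]
where~$\eta=\Bin(j,\frac12)$. So~$\Psi$ extends to a convex function, and we can replace the two independent summands one at a time. Lemma~\ref{lem_half} says that~$\xi_0\cx\xi_1$. It follows that~$\xi_0\cx\xi_1\cx\xi_2\cx\cdots$.

The generating functions~$\phi_r(z)=\E z^{\xi_r}$ satisfy~$\phi_{r+1}(z)=\phi_r(\frac{1+z}2)^2$. Hence, for~$0\leq z\leq1$,
\[
\phi_r(z)=\phi_0\left(1-2^{-r}(1-z)\right)^{2^r}\longrightarrow e^{-\mu(1-z)},
\]
and~$\xi_r$ converges in distribution to~$\Poi(\mu)$. For every integer~$j\geq1$, we get
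\[
\E(\xi_0-j)_+\leq\E(\xi_r-j)_+=\mu-\E\min(\xi_r,j)\longrightarrow\E(\Poi(\mu)-j)_+.
\]
On the nonnegative integers, every convex function is an affine function plus a nonnegative combination of the functions~$(x-j)_+$. Since the means agree,~(\ref{main}) follows by monotone convergence.\qed

\noindent\emph{Proof of Corollary~\ref{cor_one}}: The variance bound is~(\ref{main}) with~$\Phi(x)=(x-\mu)^2$. Taking~$\Phi(x)=(a/\mu)^x$ gives~$\E(a/\mu)^\tau\leq e^{a-\mu}$, and Markov's inequality gives both parts of~(\ref{tails}). Finally, the undersample is SD exactly when~$\tau=1$, and
\[
\PP(\tau=1)=\E(2-\tau)_+\leq\E(2-\Poi(\mu))_+=(2+\mu)e^{-\mu}.
\]
This proves the corollary.\qed

\section{Proof of Theorem~\ref{thm_two}$(a)$}\label{sec_two_a}

We again colour the union of two datasets. A family may now meet several colour classes, and deleting a single class no longer removes it. We deal with this by deleting a random set of classes and averaging over that set.

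\begin{lemma}\label{lem_var}
Let~$G$ be a graph with~$\chi(G)=k\geq1$, whose vertex set is partitioned into sets~$V_j^{+},V_j^{-}$,~$j\in[N]$, each of size at most~$b$. For independent uniform signs~$\sigma_1,\ldots,\sigma_N$, let~$f$ be the chromatic number of the subgraph induced by~$\bigcup_jV_j^{\sigma_j}$. Then
\[
\var(f)\leq\tfrac32k^{2b/(b+1)}.
\]
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{lem_var}}: Put~$\delta=k^{-1/(b+1)}$, so that the claim is~$\var(f)\leq\frac32(\delta k)^2$. Since~$0\leq f\leq k$, we may assume that~$\delta\leq\frac12$.

Fix an optimal colouring~$C_1,\ldots,C_k$ of~$G$. For~$S\subseteq[k]$, define~$f_S$ in the same way as~$f$, after deleting the classes~$C_i$ with~$i\in S$. Then
\[
h_{S,i}:=f_S-f_{S\cup\{i\}}\in[0,1].
\]
Let~$S$ contain each~$i$ independently with probability~$\delta$, and let~$\E_S$ denote the average over~$S$ alone. Set~$g_J:=\E_Sf_{S\cup J}$ and~$g:=g_\emptyset$. We have
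\begin{equation}\label{approx}
0\leq f-g\leq\delta k.
\end{equation}

For a function~$F$ of the signs, write~$D_jF:=\E(\sigma_jF\mid\sigma_1,\ldots,\sigma_{j-1})$. The Doob martingale of~$F$ has increments~$\sigma_jD_jF$, so~$\var(F)=\sum_j\E(D_jF)^2$.

Fix~$j$ and~$\sigma_1,\ldots,\sigma_{j-1}$, and choose a sign~$s$ with~$sD_jg=|D_jg|$. Let~$i_1,\ldots,i_r$, where~$r\leq b$, be the distinct colours appearing on~$V_j^s$. Put~$J_l=\{i_1,\ldots,i_l\}$ and~$J_0=\emptyset$. Once all the classes in~$J_r$ are deleted, the choice~$\sigma_j=s$ contributes no vertex. Therefore~$sD_jg_{J_r}\leq0$, and
\[
|D_jg|\leq\sum_{l=1}^rsD_j(g_{J_{l-1}}-g_{J_l})=\sum_{l=1}^r\E_S\left(sD_jh_{S,i_l}\mid J_{l-1}\subseteq S\right).
\]
The event~$J_{l-1}\subseteq S$ has probability~$\delta^{l-1}$, so the~$l^{th}$ term is at most~$\big(\delta^{1-l}\,\E_S(D_jh_{S,i_l})^2\big)^{1/2}$. The Cauchy--Schwarz inequality and~$\sum_{l=1}^b\delta^{1-l}\leq2\delta^{1-b}$ now give
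\[
(D_jg)^2\leq2\delta^{1-b}\sum_{i=1}^k\E_S(D_jh_{S,i})^2.
\]
Take expectations and sum over~$j$. For fixed~$S$ and~$i$ we have~$\var(h_{S,i})\leq\frac14$, and so
\[
\var(g)\leq\tfrac12k\delta^{1-b}=\tfrac12(\delta k)^2.
\]
By~(\ref{approx}), the standard deviation of~$f$ is at most~$(\frac12+\frac1{\sqrt2})\delta k\leq\sqrt{3/2}\,\delta k$.\qed

\noindent\emph{Proof of Theorem~\ref{thm_two}$(a)$}: Take two independent copies~$V_j^+,V_j^-$ of the~$j^{th}$ family, for every~$j$. Draw independent links with the prescribed probabilities inside each copy and between copies of different families. Let~$G$ be the graph of the pairs that are similar and linked, and let~$k$ and~$f$ be as in Lemma~\ref{lem_var}. For each fixed~$\sigma$, the variables~$f(\sigma)$ and~$f(-\sigma)$ are independent copies of~$\tau_{SD}$, and~$k\leq f(\sigma)+f(-\sigma)$. Thus
\[
\E k^2\leq Q:=4\mu^2+2\var(\tau_{SD}).
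\]
Given~$G$, the variables~$f(\sigma)$ and~$f(-\sigma)$ have the same distribution. Lemma~\ref{lem_var} and Jensen's inequality therefore give
\begin{equation}\label{boot}
\var(\tau_{SD})=\tfrac12\E(f(\sigma)-f(-\sigma))^2\leq2\,\E\var(f\mid G)\leq3Q^{b/(b+1)}.
\end{equation}
Since~$b+1\leq\frac34\log\mu$, we have~$Q^{1/(b+1)}\geq e^{8/3}>12$. So~(\ref{boot}) implies~$\var(\tau_{SD})\leq Q/4$, and hence~$Q\leq8\mu^2$. Substituting this into~(\ref{boot}) proves~(\ref{fam_up}).\qed

\section{Proof of Theorem~\ref{thm_two}$(b)$ and Corollary~\ref{cor_two}}\label{sec_two_b}

The example is built in two steps. Lemma~\ref{lem_box} finds two large collections of subsets of a grid that are far apart. Lemma~\ref{lem_graph} expresses the distance to one of these collections as a chromatic number.

Call the elements of~$[m]^b$ \emph{cells}. A \emph{slice} is the set of cells with a given value in a given coordinate. There are~$M=m^b$ cells and~$K=bm$ slices, and each cell lies in~$b$ slices. For a set~$z$ of cells, let~$d(z)$ be the number of slices that meet~$z$. Put
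\[
\delta:=\tfrac15(K\log K)^{-1/(b+1)}.
\]

\begin{lemma}\label{lem_box}
There is an absolute constant~$m_0$ with the following property. For~$m\geq m_0$ and~$b\geq2$, there are collections~$\mathcal X$ and~$\mathcal Y$, each containing at least a fraction~$0.35$ of the subsets of~$[m]^b$, such that~$d(y\setminus x)>\delta K$ for all~$x\in\mathcal X$ and~$y\in\mathcal Y$.
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{lem_box}}: A \emph{small box} is a set~$T=T_1\times\cdots\times T_b\subseteq[m]^b$ with~$\sum_l|T_l|\leq\delta K$. There are at most~$(K+1)^{\delta K}\leq K^{2\delta K}$ small boxes. By the inequality of arithmetic and geometric means, each has at most~$\delta^bM$ cells. Call a set~$x$ of cells \emph{balanced} if
\begin{equation}\label{bal}
\big|\,|x\cap T|-|T|/2\,\big|<\sqrt M/8
\end{equation}
for every small box~$T$.

Let~$x$ be uniformly random. By Hoeffding's inequality~\cite{hoeffding}, a given small box violates~(\ref{bal}) with probability at most~$2\exp(-\delta^{-b}/32)$. This is at most~$2K^{-3\delta K}$, because~$\delta^{-b}=5^{b+1}\delta K\log K$. Also~$\delta K\geq1$ for large~$m$. So~$x$ is balanced with probability at least~$1-2/K$.

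Let~$\mathcal X$ consist of the balanced sets of size at most~$M/2-\sqrt M/8$, and let~$\mathcal Y$ consist of those of size at least~$M/2+\sqrt M/8$. A standard normal variable exceeds~$\frac14$ with probability greater than~$0.4$. By the central limit theorem, both collections have the required size when~$m$ is large.

Suppose that~$x\in\mathcal X$,~$y\in\mathcal Y$ and~$d(y\setminus x)\leq\delta K$. The product of the coordinate projections of~$y\setminus x$ is then a small box~$T$ containing~$y\setminus x$. This gives
\[
\sqrt M/4\leq|y|-|x|\leq|y\cap T|-|x\cap T|<\sqrt M/4,
\]
a contradiction.\qed

For each cell~$\alpha$ and each slice~$c$ containing it, introduce a vertex~$(\alpha,c)$, called a \emph{terminal} of~$\alpha$. The next construction attaches odd cycles to independent sets, a device that goes back to Descartes~\cite{descartes}.

\begin{lemma}\label{lem_graph}
There is a finite graph~$H$, whose vertices are the terminals together with some \emph{base} vertices, with the following property. For a set~$x$ of cells, let~$H_x$ be the subgraph induced by the base vertices and the terminals of the cells in~$x$. Then
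\begin{equation}\label{gadget}
\chi(H_x)=4K-\min_{y\in\mathcal Y}d(y\setminus x).
\end{equation}
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{lem_graph}}: For each slice~$c$, take base vertices~$r_c,u_c,u_c'$ and put
\[
R_c:=\{r_c\}\cup\{(\alpha,c):\alpha\in c\}.
\]
Join~$u_c$ and~$u_c'$ to each other and to all of~$R_c$. For each~$y\in\mathcal Y$, take an odd cycle~$O_{y,c}$ of new base vertices, of length at least~$|y\cap c|$. Match the terminals~$(\alpha,c)$ with~$\alpha\in y\cap c$ to distinct vertices of this cycle, and join the remaining vertices of the cycle to~$r_c$. Set
\[
U_{y,c}:=R_c\cup\{u_c,u_c'\}\cup O_{y,c}.
\]
Finally, for every~$y$ and all~$c\neq c'$, add all edges between~$U_{y,c}$ and~$U_{y,c'}$. This defines~$H$.

Fix~$x$, and call~$(y,c)$ \emph{full} if~$y\cap c\subseteq x$. For a given~$y$, exactly~$K-d(y\setminus x)$ of the pairs~$(y,c)$ are full.

The part of~$U_{y,c}$ that lies in~$H_x$ contains a triangle. In any~$3$-colouring of this part, the vertices from~$R_c$ share one colour. If~$(y,c)$ is full, that colour is unavailable on the whole odd cycle, and so four colours are needed. For fixed~$y$, the sets~$U_{y,c}$ are disjoint and completely joined to one another. Hence~$\chi(H_x)\geq3K+K-d(y\setminus x)$.

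For the reverse inequality, give the vertices from~$R_c$ the colour~$(c,0)$, and give~$u_c,u_c'$ the colours~$(c,1),(c,2)$. On each cycle~$O_{y,c}$, choose one exceptional vertex and colour the remaining path alternately with~$(c,1)$ and~$(c,2)$. If~$(y,c)$ is not full, choose a vertex whose matched terminal is absent, and give it the colour~$(c,0)$. If~$(y,c)$ is full, give the exceptional vertex an extra colour, using different extra colours for different~$c$. There are no edges between cycles belonging to different~$y$, so the extra colours can be reused for each~$y$. The total number of colours is~$3K+\max_y(K-d(y\setminus x))$, which proves~(\ref{gadget}).\qed

\noindent\emph{Proof of Theorem~\ref{thm_two}$(b)$}: Take~$m=\lfloor\mu/(5b)\rfloor$. If~$\mu_0$ is large, then~$m\geq m_0$ and~$\mu/6\leq K\leq\mu/5$. Fix the graph~$H$ of Lemma~\ref{lem_graph}. We let the number~$N$ of families tend to infinity with~$H$ fixed.

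Let~$\Omega=V(H)\times[N^4]$, and call the second coordinate the \emph{tag}. Two elements are similar if they are equal or if their first coordinates are adjacent in~$H$. All pairs of indices are linked.

Designate one of the~$b$ terminals of each cell. The first coordinate of a main data point equals each designated terminal with probability~$(\log2)/N$, and is otherwise a uniform base vertex. Its tag is uniform and independent. A main point at a designated terminal generates the other~$b-1$ terminals of the same cell, with the same tag. A main point at a base vertex generates nothing.

With probability at least~$1-N^{-2}$, the families have distinct tags. On this event, two data points are adjacent in~$\Gamma$ exactly when their first coordinates are adjacent in~$H$. Then~$\tau_{SD}$ is the chromatic number of the subgraph of~$H$ induced by the vertices that occur, and so it is at most~$\chi(H)=4K$. As~$\tau_{SD}\leq bN$ always, we get~$\E\tau_{SD}\leq4K+b/N\leq\mu$ for large~$N$.

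With probability tending to~$1$, every base vertex occurs. The numbers of occurrences of the designated terminals converge jointly to independent~$\Poi(\log2)$ variables. So the set of cells that occur converges in distribution to a uniform subset~$x$ of~$[m]^b$, and~$\tau_{SD}$ converges in distribution to~$\chi(H_x)$. Since~$\chi(H_x)\geq3K\geq\mu/2$, we have~$\E\tau_{SD}\geq\mu/3$ for large~$N$.

By Lemmas~\ref{lem_box} and~\ref{lem_graph},~$\chi(H_x)=4K$ for~$x\in\mathcal Y$ and~$\chi(H_x)<4K-\delta K$ for~$x\in\mathcal X$. Each of these events has probability at least~$0.35$. Since~$\delta K\geq\frac{\mu}{30}(\mu\log\mu)^{-1/(b+1)}$, we obtain~(\ref{fam_low}) with~$a=4K$ for all large~$N$.\qed

\noindent\emph{Proof of Corollary~\ref{cor_two}}: For the first statement we may assume that~$b\geq2$. With~$\mu=\E\tau_{SD}$, the bound~(\ref{fam_up}) gives~$\var(\tau_{SD}/\mu)\leq24\mu^{-2/(b+1)}\to0$.

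For the second statement we may assume that~$\gamma\leq1$. Apply Theorem~\ref{thm_two}$(b)$ with~$b=\lfloor\frac\gamma2\log\mu\rfloor$ and let~$\mu\to\infty$. Then~$\mu/3\leq\E\tau_{SD}\leq\mu$, and so~$b\leq\gamma\log\E\tau_{SD}$ for large~$\mu$. The gap in~(\ref{fam_low}) is at least~$e^{-4/\gamma}\mu/30$. Hence~$\tau_{SD}/\E\tau_{SD}$ does not converge in probability to a constant.\qed

\end{document}
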